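# Products and stars in the non-positive circuit weight problem: an optimal trade-off for dioid algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$, $I$, $C$ be $n\times n$ max-plus matrices. Zorzenon, Komenda and Raisch gave a closed formula for the set of $\lambda$ such that the precedence graph of $\lambda P\oplus\lambda^{-1}I\oplus C$ has no circuit of positive weight. Their formula takes $\Theta(n)$ matrix products, and we ask how many are necessary. We consider deterministic algorithms that combine matrices only by sums, products and Kleene stars, and that inspect them only through traces and maximum circuit means. If at most $\sigma$ stars are allowed, the optimal number of products is
$$\Theta\big(\log n+\max(0,\log_2 n-\sigma)^{3/2}\big),$$
uniformly in $\sigma$. Thus $\Theta((\log n)^{3/2})$ products are necessary and sufficient without stars, and $0.99\log_2 n$ stars do not lower this order. The proofs rest on the generation of balanced strings by unions, concatenations and stars. For comparison, we show that generating only Dyck strings, including all those of length at most $n$, takes $\Theta((\log n)^2/\log\log n)$ concatenations when stars are not allowed.

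**Keywords:** parametric graphs; max-plus algebra; dioid theory; balanced strings; Kleene star; lower bounds

## 1. Introduction

Many questions on weighted graphs can be answered by a formula in the max-plus algebra of matrices. For instance, a graph with weight matrix $A$ has no positive circuit exactly when the Kleene star $A^*$ has trace zero. The cost of such a formula is naturally measured by its number of matrix products and stars, since these dominate the cost of sums.

We study this cost for the *Proportional-Inverse-Constant Non-positive Circuit weight Problem* (PIC-NCP). The problem asks for all real $\lambda$ such that the graph with arc weights $\max(P_{ij}+\lambda,\ I_{ij}-\lambda,\ C_{ij})$ has no positive circuit. It extends a problem of Levner and Kats [2], and was introduced by Zorzenon, Komenda and Raisch [1] to find the admissible periods of P-time event graphs. After eliminating $C$, they iterate
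$$S\leftarrow PS^2I\oplus IS^2P\oplus E_\otimes \tag{1}$$
$\lfloor n/2\rfloor$ times, and read the answer from maximum circuit means. The purpose of (1) is to collect the products in which $P$ and $I$ occur equally often, because $\lambda$ cancels in these.

Faster ways of collecting such products are known in other settings. The logarithmic reduction of Latouche and Ramaswami [3], designed for quasi-birth-death processes, doubles the step size in each iteration. Read in a dioid, it replaces (1) by $O(\log n)$ products and $\lfloor\log_2 n\rfloor$ stars. If the stars are truncated and computed by repeated squaring, it uses $O((\log n)^2)$ products. A related halving idea of Alon, Galil and Margalit [4] was applied by Bradford [5] to reachability along balanced paths. Mathiasen and Pavlogiannis [6] reduced reachability along Dyck paths to $O((\log n)^2)$ Boolean products and transitive closures.

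We know of no earlier star-free construction with $o((\log n)^2)$ products, for either balanced or Dyck strings, and of no superlogarithmic lower bound. Lower bounds for regular expressions, such as those in [7], do not apply: here intermediate results may be reused, and strings longer than $n$ may be generated.

In this paper, we determine the optimal number of products, up to a constant factor, for every budget of stars. The model is that of *dioid algorithms* (Definition 3), which use sums, products and stars of matrices and may branch on traces and maximum circuit means. It contains the algorithm of [1]. Without stars, the answer is $\Theta((\log n)^{3/2})$. The upper bound comes from letting about $\sqrt{\log n}$ consecutive stars of logarithmic reduction share the same squarings. The lower bound holds even for deciding whether a solution exists.

These results count matrix operations, and we claim no record in running time. Methods that work on single entries, such as parametric search [8, 9, 10], solve closely related problems in nearly cubic or smaller time. They lie outside the model.

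Section 2 collects the background, and Section 3 introduces programs that operate on languages. Section 4 states the main theorem and the algorithm, whose correctness and optimality are proved in Sections 5 and 6. Section 7 treats Dyck strings, and Section 8 concludes.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ and $z_+=\max(z,0)$. Logarithms have base 2. Arithmetic on numbers is the usual one, and arithmetic on matrices is max-plus.

## 2. Preliminaries

### 2.1. Max-plus algebra and precedence graphs

For $n\times n$ matrices over $\mathbb R\cup\{\pm\infty\}$, let
$$(A\oplus B)_{ij}=\max(A_{ij},B_{ij}),\qquad (AB)_{ij}=\max_k(A_{ik}+B_{kj}),\qquad A^*=\bigoplus_{k\ge0}A^k,$$
where $-\infty$ is absorbing for $+$. The zero and unit matrices are $\mathcal E$ and $E_\otimes$. For $\lambda\in\mathbb R$, the matrices $\lambda A$ and $\lambda^{-1}A$ are obtained by adding $\lambda$ and $-\lambda$ to every entry. The *trace* and the *maximum circuit mean* are
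$$\operatorname{tr}(A)=\max_iA_{ii},\qquad \operatorname{mcm}(A)=\max_{1\le k\le n}\frac{\operatorname{tr}(A^k)}{k}.$$
Note that $\operatorname{tr}(AB)=\operatorname{tr}(BA)$ and $\operatorname{tr}(A)\le\operatorname{mcm}(A)$.

The precedence graph $\mathcal G(A)$ of $A\in\mathbb R_{\max}^{n\times n}$ has an arc of weight $A_{ij}$ from $j$ to $i$ whenever $A_{ij}\ne-\infty$. It has no positive circuit if and only if $\operatorname{mcm}(A)\le0$. In that case, $A^*=(E_\otimes\oplus A)^k$ for all $k\ge n-1$.

Given $P,I,C\in\mathbb R_{\max}^{n\times n}$, the PIC-NCP asks for
$$\Lambda(P,I,C)=\{\lambda\in\mathbb R\mid \mathcal G(\lambda P\oplus\lambda^{-1}I\oplus C)\text{ has no positive circuit}\}.$$

**Proposition 1** (from [1, Section 5.2])**.** *If $\operatorname{mcm}(C)>0$, then $\Lambda(P,I,C)=\emptyset$. Otherwise, $\Lambda(P,I,C)=\Lambda(C^*PC^*,C^*IC^*,\mathcal E)$.*

### 2.2. Formal languages

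All strings are over the alphabet $\{\mathsf a,\mathsf b\}$, and $\mathsf e$ is the empty string. A *factor* is a contiguous substring. Sum, product and star of languages are union, concatenation and Kleene star. We denote by $\mathcal L[m]$ the set of strings of $\mathcal L$ of length **less than** $m$. The language $\mathcal L(\mathcal U,\mathcal D)$ is obtained from $\mathcal L$ by replacing each $\mathsf a$ by any string of $\mathcal U$ and each $\mathsf b$ by any string of $\mathcal D$. This substitution commutes with the three operations.

The *height* of a string is $h(s)=|s|_{\mathsf a}-|s|_{\mathsf b}$, and $s$ is *balanced* if $h(s)=0$. A *Dyck string* is a balanced string with no prefix of negative height. Its *depth* is the largest height of a prefix. In a Dyck string of depth $d$, prefixes have height in $[0,d]$, suffixes in $[-d,0]$, and factors in $[-d,d]$.

**Definition 1** (Cover)**.** An *$n$-cover* is a language that contains only balanced strings, and contains all balanced strings of length at most $n$.

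Let $\mu$ be the morphism from languages to matrices with $\mu(\mathsf a)=P$ and $\mu(\mathsf b)=I$. It preserves arbitrary sums, products and stars. Define $\mu_\lambda$ in the same way from $\lambda P$ and $\lambda^{-1}I$. Expanding the powers of $\lambda P\oplus\lambda^{-1}I$ gives
$$\lambda\in\Lambda(P,I,\mathcal E)\iff \operatorname{tr}\mu_\lambda(s)\le0\ \text{ for all }s\iff \operatorname{tr}\mu_\lambda(s)\le0\ \text{ whenever }|s|\le n. \tag{2}$$

## 3. Dioid programs

A sequence of operations on $P$ and $I$ can be carried out on the letters $\mathsf a$ and $\mathsf b$ instead. This section gives two tools for showing that such a sequence misses a given factor.

**Definition 2** (Dioid program)**.** A *program* is a finite list of languages that begins with $\emptyset,\{\mathsf e\},\{\mathsf a\},\{\mathsf b\}$. Each further *step* appends the sum or product of two earlier languages, or the star of one. These earlier languages are the *operands* of the step.

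- The program *avoids* $w$ if $w$ is not a factor of any string in any of its languages.
- The program is *homogeneous* if, in each of its languages $\mathcal X$, all strings have the same height $h(\mathcal X)$. We put $h(\emptyset)=0$.

In a homogeneous program, the operand of a star contains only balanced strings, because the star also contains $\mathsf e$.

**Example 1.** Recursion (1) corresponds to $\mathcal S_0=\{\mathsf e\}$ and $\mathcal S_k=\mathsf a\mathcal S_{k-1}^2\mathsf b+\mathsf b\mathcal S_{k-1}^2\mathsf a+\mathsf e$. For $k\ge1$, the first $k$ iterations form a homogeneous program with $5k$ products. It avoids $\mathsf a^{2k+1}$, since all prefixes of its strings have height in $[-k,k]$.

**Lemma 1.** *Let a program avoid $w$. After any number of sums and one product, it avoids every string with two non-overlapping occurrences of $w$. Hence, after any number of sums and $c$ products, it avoids $w^{2^c}$.*

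*Proof.* Sums create no new strings. If $st$ has two non-overlapping occurrences of $w$, at most one of them crosses the boundary between $s$ and $t$. The other lies in $s$ or in $t$. The last claim follows by induction on $c$. ∎

**Lemma 2.** *Let a program avoid $w$, and extend it by a sequence $\mathcal B$ of steps. Suppose that the extended program does not avoid $wyw$, where $y\neq\mathsf e$. Then, for some suffix $w'$ and some prefix $w''$ of $w$, the string $w'yw''$ is a concatenation of pieces such that:*

1. *each piece belongs to an operand of a star or of a product of $\mathcal B$;*
2. *each product of $\mathcal B$ accounts for at most two pieces.*

*Proof.* Let $s$ be a string of the extended program with factor $wyw$. Unfolding the steps of $\mathcal B$ gives a derivation tree for $s$, whose leaves carry strings of the original program. An inner node is either labeled by a product and has two children, or labeled by a star and has at least one child. Each child spells a string of the corresponding operand. Sums are resolved by choosing a summand, and the empty string is always a leaf. Operands precede their step, so no label is repeated along a branch.

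No leaf contains $w$. Hence each of the two copies of $w$ contains a boundary between consecutive leaves. Choose one boundary in each copy, and let $J$ be the interval of leaves between them. These leaves spell a string $w'yw''$. Take as pieces the maximal subtrees whose leaves all lie in $J$.

The parent of a piece has leaves both inside and outside $J$. It is therefore an ancestor of the first or of the last leaf of $J$. By maximality, a node with two children is the parent of at most one piece. Finally, each product labels at most one node on each of these two branches. ∎

## 4. Problem formulation

**Definition 3** (Dioid algorithm)**.** A *dioid algorithm* for dimension $n$ is a deterministic procedure that maintains a list of matrices, initially $P,I,C,\mathcal E,E_\otimes$. Each step appends the sum or product of two matrices of the list, or the star of one. The algorithm is given the trace and the maximum circuit mean of every matrix in the list. Its next step, and its answer after finitely many steps, may be arbitrary functions of these numbers.

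A dioid algorithm cannot read single entries or multiply a matrix by a scalar. Let $\Pi(n,\sigma)$ be the least $\pi$ such that some dioid algorithm solves the PIC-NCP in dimension $n$, using at most $\pi$ products and at most $\sigma$ stars on every input. Sums, traces and circuit means are not counted.

**Theorem 1.** *There are constants $\gamma_1,\gamma_2>0$ such that, for all $n\ge64$ and $\sigma\in\mathbb N_0$,*
$$\gamma_1\Big(\log n+(\log n-\sigma)_+^{3/2}\Big)\ \le\ \Pi(n,\sigma)\ \le\ \gamma_2\Big(\log n+(\log n-\sigma)_+^{3/2}\Big).$$
*The upper bound is attained by Algorithm 1. The lower bound also holds for dioid algorithms that only decide whether $\Lambda(P,I,\mathcal E)$ is empty.*

**Algorithm 1.** Compute $\Lambda(P,I,C)$ with at most $\sigma$ stars.

```
 1  ℓ ← ⌊log n⌋;   x ← max(ℓ − σ, 0);   q ← ⌊√x⌋ + 1
 2  if mcm(C) > 0 then return ∅
 3  C ← E⊗ ⊕ C;   square C  ℓ+1 times;   P ← CPC;   I ← CIC
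 4  U ← P;   D ← I;   Z ← E⊗
 5  repeat ℓ − x times
 6      T ← (UD ⊕ DU)*;   U ← TU²;   D ← TD²;   Z ← TZ
 7  S ← E⊗
 8  for t = 1 to x + q do                          // round t
 9      X ← U;   Y ← D
10      repeat q times
11          S ← S ⊕ XY ⊕ YX;   X ← SX²;   Y ← SY²
12      square S  q+1 times
13      if t ≥ q then { U ← SU²;   D ← SD² }
14  S ← SZ
15  if tr(S) > 0 then return ∅
16  return [mcm(IS), −mcm(PS)] ∩ ℝ
```

Lines 4–6 are logarithmic reduction [3], run for as long as stars are available. Each of the remaining $x$ levels of the reduction would need about $x$ squarings in place of its star. Lines 7–13 instead keep a single matrix $S$ for all levels. In each round, line 11 looks $q$ levels ahead with the current approximation, so that the squarings of line 12 serve $q$ levels at once. A level stays in this window for $q$ rounds, and thus receives more than $q^2>x$ squarings.

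**Remark 1.** Algorithm 1 does not exploit the operations that are left uncounted. It uses fewer sums than products, one trace and three circuit means. Like the algorithm of [1], it stores a constant number of matrices.

## 5. Correctness of the algorithm

We first show that lines 4–14, executed on languages, produce an $n$-cover. We then show that any $n$-cover solves the PIC-NCP.

### 5.1. Propositions on formal languages

The languages of logarithmic reduction are $\mathcal U_0=\{\mathsf a\}$, $\mathcal D_0=\{\mathsf b\}$ and, for $k\in\mathbb N_0$,
$$\mathcal W_k=\mathcal U_k\mathcal D_k+\mathcal D_k\mathcal U_k,\qquad \mathcal T_k=\mathcal W_k^*,\qquad \mathcal U_{k+1}=\mathcal T_k\,\mathcal U_k^2,\qquad \mathcal D_{k+1}=\mathcal T_k\mathcal D_k^2.$$
The strings of $\mathcal U_k$, $\mathcal D_k$ and $\mathcal T_k$ have heights $2^k$, $-2^k$ and $0$, respectively. The next lemma expresses the idea of [3] in terms of strings.

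**Lemma 3.** *For every balanced $s$ and every $k\in\mathbb N_0$, there is a balanced $s_k$ with $|s_k|\le|s|/2^k$ and*
$$s\in s_k(\mathcal U_k,\mathcal D_k)\,\mathcal T_{k-1}\cdots\mathcal T_0 .$$

*Proof.* Take $s_0=s$. Given $s_k$, cut it into pairs of letters. Attach every maximal run of pairs $\mathsf{ab}$, $\mathsf{ba}$ to the pair $\mathsf{aa}$ or $\mathsf{bb}$ that follows it. Under the substitution, these groups become subsets of $\mathcal U_{k+1}$ or $\mathcal D_{k+1}$, and the possibly empty final run becomes a subset of $\mathcal T_k$. Let $s_{k+1}$ record the types of the groups. It is balanced, because the pairs $\mathsf{aa}$ and $\mathsf{bb}$ are equally many. ∎

**Lemma 4.** *Let $M\ge2$ and $j\ge1$ be integers. If $\mathcal S$ contains $\mathcal W[M^j]$ and $\mathcal W^*[M^{j-1}]$, then $\mathcal S^{2M}$ contains $\mathcal W^*[M^j]$.*

*Proof.* Write a string of $\mathcal W^*[M^j]$ as a sequence of strings of $\mathcal W$. As long as possible, remove the shortest initial group of total length at least $M^{j-1}$. Fewer than $M$ groups are removed, and each lies in $\mathcal W^*[M^{j-1}]\,\mathcal W[M^j]\subseteq\mathcal S^2$. The remainder lies in $\mathcal W^*[M^{j-1}]\subseteq \mathcal S$. Since $\mathsf e\in\mathcal S$, the claim follows. ∎

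**Proposition 2.** *Let $x\in\mathbb N_0$ and $q=\lfloor\sqrt x\rfloor+1$. Execute lines 7–13 on languages, starting from $U=\{\mathsf a\}$ and $D=\{\mathsf b\}$. Then the final $S$ is a $(2^{x+1}-1)$-cover.*

*Proof.* At the end of each line, all strings of $U$ have one height and all strings of $D$ have the opposite height. The same holds for $X$ and $Y$, and all strings of $S$ are balanced. Moreover, $S$ contains $\mathsf e$ and never loses a string.

Put $M=2^q$ and $k_t=(t-q)_+$. We prove that, after $t$ rounds,

- (i) $S\supseteq\mathcal T_k[M^{\min(t-k,q)}]$ for $0\le k\le t$;
- (ii) $U\supseteq\mathcal U_{k_{t+1}}[M^q]$ and $D\supseteq\mathcal D_{k_{t+1}}[M^q]$.

Both statements hold for $t=0$. Assume that they hold after round $t-1$. Number the passes through line 11 in round $t$ by $k=k_t,\dots,k_t+q-1$. This range includes every $k$ with $k_t\le k\le t-1$. For these values of $k$, we claim that at the start of pass $k$
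$$X\supseteq\mathcal U_k[M^{t-k}],\qquad Y\supseteq\mathcal D_k[M^{t-k}]. \tag{3}$$

For $k=k_t$, this follows from (ii), because $t-k_t\le q$. A string of $\mathcal U_{k+1}[M^{t-k-1}]$ has the form $zuu'$, with $z\in\mathcal T_k[M^{t-1-k}]$ and $u,u'\in\mathcal U_k[M^{t-k}]$. By (i) for round $t-1$, we have $z\in S$. So (3) for $k$ gives $zuu'\in SX^2$. The same argument applies to $Y$, which proves (3).

Hence, before line 12, $S$ contains both $\mathcal W_k[M^{t-k}]$ and $\mathcal T_k[M^{t-k-1}]$ for $k_t\le k\le t-1$. Line 12 raises $S$ to the power $2M$, so Lemma 4 gives (i) for all these $k$ simultaneously. For $k<k_t$, statement (i) is inherited from round $t-1$. For $k=t$, it only says that $\mathsf e\in S$.

If $t<q$, then $k_{t+1}=k_t$, and (ii) persists. If $t\ge q$, then $k_{t+1}=k_t+1$ and $S\supseteq\mathcal T_{k_t}[M^q]$, so line 13 establishes (ii). This completes the induction.

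Now let $s$ be balanced with $|s|<2^{x+1}$. Since $q^2\ge x+1$, we have $|s|<M^q$. Lemma 3 gives $|s_x|<2$, so $s_x=\mathsf e$ and $s\in\mathcal T_{x-1}\cdots\mathcal T_0$. By (i), all $x$ factors belong to $S$ after round $x+q-1$. The last round raises $S$ to the power $2^{q+1}\ge q^2>x$, and therefore produces $s$. ∎

**Corollary 1.** *Lines 4–14, executed with $\{\mathsf a\}$ and $\{\mathsf b\}$ in place of $P$ and $I$, produce an $n$-cover.*

*Proof.* Let $r=\ell-x$, and let $\mathcal S'$ be the cover of Proposition 2. The result is $\mathcal S'(\mathcal U_r,\mathcal D_r)\,\mathcal T_{r-1}\cdots\mathcal T_0$, whose strings are balanced. It contains every balanced string of length at most $n$ by Lemma 3, since $n/2^r<2^{x+1}$. ∎

### 5.2. Propositions on graphs

The following argument is that of [1], adapted to an arbitrary cover.

**Proposition 3.** *Let $\mathcal S$ be an $n$-cover, $S=\mu(\mathcal S)$ and $\lambda\in\mathbb R$. Then $\lambda\in\Lambda(P,I,\mathcal E)$ if and only if*
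$$\operatorname{tr}(S)\le0\qquad\text{and}\qquad \operatorname{mcm}(IS)\le\lambda\le-\operatorname{mcm}(PS).$$

*Proof.* All strings of $\mathcal S$ are balanced, so $\mu_\lambda(\mathcal S)=S$. The stated conditions therefore say that $\operatorname{tr}\mu_\lambda(s)\le0$ for all $s$ in $\mathcal S$, $(\mathsf a\mathcal S)^k$ and $(\mathsf b\mathcal S)^k$, where $1\le k\le n$. By (2), they are necessary.

Conversely, assume the conditions and let $|s|\le n$. If $h(s)=0$, then $s\in\mathcal S$. If $h(s)=k>0$, mark the letters at which the heights $1,\dots,k$ are first reached. This gives $s=t_0\mathsf at_1\cdots\mathsf at_k$ with every $t_j$ balanced. The cyclic shift $\mathsf at_1\cdots\mathsf a(t_kt_0)$ lies in $(\mathsf a\mathcal S)^k$, and its image under $\mu_\lambda$ has the same trace as that of $s$. Negative heights are symmetric. Thus the last condition in (2) holds. ∎

*Proof of the upper bound in Theorem 1.* Lines 2–3 apply Proposition 1. By Corollary 1 and Proposition 3, lines 15–16 then return $\Lambda(P,I,C)$. The algorithm uses $\ell-x\le\sigma$ stars. A round takes at most $7q+5$ products, so the total number of products is at most
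$$O(\ell)+(x+q)(7q+5)=O(\ell+x^{3/2}).\qquad∎$$

## 6. Optimality of the algorithm

The proof has two parts. We first show that a homogeneous program with few operations avoids a short Dyck string. We then use that string to label a positive circuit which a given dioid algorithm cannot notice.

The string is built while reading the program block by block. An avoided string $w$ is replaced by $w\mathsf a^Hw\mathsf b^H$, with $H$ slightly larger than the depth of $w$. This roughly doubles the depth. A star cannot produce the new string, because it only joins balanced pieces. Products can produce it only if their operands bridge the difference in height between the two copies of $w$. When a block has such products, we first disable them by repeating $w$. An operand is useful only near the scale of its own height, so a good choice of the initial scale makes repetitions rare.

Nested strings of this kind go back to the work of Dejean and Schützenberger on star height [11]. The additional ingredient here is the accounting of products.

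### 6.1. Propositions on formal languages

**Lemma 5.** *A homogeneous program with at most $\pi$ products, and any number of stars, avoids a Dyck string of length at most $2^{\pi+3}$.*

*Proof.* We claim that, after $j$ products, a run of letters $\mathsf a$ at either end of a string has length at most $2^j$, and every run of letters $\mathsf a$ has length at most $2^{j+1}$. This holds initially and is preserved by sums. A product joins at most two runs that lie at the ends of its factors. A star concatenates balanced strings, and every nonempty balanced string contains $\mathsf b$. So a star does not lengthen the runs at the ends, and each new run joins at most two of them. This proves the claim. Hence $\mathsf a^H\mathsf b^H$ is avoided for $H=2^{\pi+1}+1$. ∎

**Theorem 2.** *Let $q\in\mathbb N$. A homogeneous program with at most $q^3$ products and at most $\sigma$ stars avoids a Dyck string of length at most $(\sigma+1)\,2^{\sigma+31q^2}$.*

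*Proof.* Divide the steps into consecutive blocks, closing a block as soon as it contains a star or $q$ products. There are $N\le\sigma+q^2+1$ blocks, and a star can only be the last step of its block. Let $c_k\le q$ be the number of products in block $k$. For $R>0$, let $m_k(R)$ be the sum of $|h(\mathcal X)|$ over those of the $2c_k$ operands $\mathcal X$ of these products that satisfy $|h(\mathcal X)|\le R$. Operands are counted with multiplicity.

*Choice of the scales.* For $y\in\{1,\dots,q^2\}$, define
$$R_0=2^y,\qquad \Delta_k=\frac{c_k}{q}R_{k-1},\qquad R_k=2R_{k-1}+\Delta_k .$$
Call block $k$ *heavy* if $2m_k(R_k)>\Delta_k$, and let $F(y)$ be the sum of $c_k$ over the heavy blocks. Since $R_k\le3R_{k-1}$, a heavy block satisfies
$$c_k<6q\,\frac{m_k(R_k)}{R_k}.$$
Increasing $y$ by one doubles every $R_k$. A single operand therefore contributes at most $1+\frac12+\frac14+\dots=2$ to $\sum_y m_k(R_k)/R_k$. There are at most $2q^3$ operands, so
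$$\sum_{y=1}^{q^2}F(y)\le 6q\cdot2\cdot2q^3=24q^4 .$$
Fix a value of $y$ with $F(y)\le24q^2$.

*Construction of the string.* We construct Dyck strings $w_k$ of depth at most $R_k-1$, such that the program up to the end of block $k$ avoids $w_k$. Start with $w_0=\mathsf{ab}$. Given $w_{k-1}$, put
$$u=\begin{cases}w_{k-1}^{\,2^{c_k}}&\text{if block $k$ is heavy,}\\ w_{k-1}&\text{otherwise,}\end{cases}\qquad H=\lfloor R_{k-1}+\Delta_k\rfloor,\qquad w_k=u\,\mathsf a^H u\,\mathsf b^H .$$
The depth of $u$ is at most $R_{k-1}-1$, so that of $w_k$ is at most $H+R_{k-1}-1\le R_k-1$. For every suffix $u'$ and every prefix $u''$ of $u$,
$$h(u'\mathsf a^Hu'')\ge H-(R_{k-1}-1)>\Delta_k\ge0. \tag{4}$$

Suppose that block $k$ is not heavy and that $w_k$ is not avoided at its end. By Lemma 2, some $u'\mathsf a^Hu''$ is a concatenation of pieces taken from operands of the block. Pieces that come from a star have height zero. Every other piece is a factor of $w_k$, so its height is at most $R_k$ in absolute value. Its operand is therefore counted in $m_k(R_k)$. Since each product accounts for at most two pieces,
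$$h(u'\mathsf a^Hu'')\le2m_k(R_k)\le\Delta_k,$$
contradicting (4).

Suppose instead that block $k$ is heavy. By Lemma 1, $u$ is avoided after all sums and products of the block. If the block has no star, it follows that $w_k$ is avoided. Otherwise, apply Lemma 2 to the star alone. If $w_k$ were not avoided, some $u'\mathsf a^Hu''$ would be balanced, again contradicting (4).

*Length of the string.* From $|w_k|=2|u|+2H$, $R_k\ge2R_{k-1}$ and $H\le R_k$, we obtain
$$\frac{|w_k|}{R_k}\le\frac{|u|}{R_{k-1}}+2 .$$
As $|w_0|\le R_0$, it follows that $|w_N|\le2^{F(y)}(2N+1)R_N$. Using $1+z/2\le2^z$ for $z\ge0$, we also have
$$R_N=2^{y+N}\prod_{k=1}^N\Big(1+\frac{c_k}{2q}\Big)\le2^{y+N+q^2}\le2^{\sigma+4q^2}.$$
Finally, $2N+1\le(\sigma+1)(2q^2+3)\le(\sigma+1)2^{3q^2}$. Together, these bounds give $|w_N|\le(\sigma+1)2^{\sigma+31q^2}$. ∎

### 6.2. Propositions on graphs

A dioid algorithm may branch, and it may add languages of different heights. The next proposition shows that neither helps. Passing to terms of extreme degree is a standard device for semiring computations [12]. Here we must also show that the discarded terms reveal nothing to the algorithm.

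**Proposition 4.** *Suppose that a dioid algorithm decides whether $\Lambda(P,I,\mathcal E)=\emptyset$ in dimension $n$, with at most $\pi$ products and $\sigma$ stars. Then some homogeneous program with at most $\pi$ products and $\sigma$ stars avoids no Dyck string $w$ with $4|w|<n$.*

*Proof.* *A feasible input.* Let $P_{11}=1$ and $I_{11}=-1$, and let all other entries be $-\infty$. Then $\Lambda(P,I,\mathcal E)=\{-1\}$. The run of the algorithm on this input defines a program with, say, $g$ steps. For each of its languages, put
$$\delta(\mathcal X)=\sup_{s\in\mathcal X}h(s)\in\mathbb Z\cup\{\pm\infty\},\qquad \widehat{\mathcal X}=\{s\in\mathcal X\mid h(s)=\delta(\mathcal X)\}.$$
The matrix $\mu(\mathcal X)$ is diagonal, with first entry $\delta(\mathcal X)$. Its other diagonal entries are $0$ if $\mathsf e\in\mathcal X$, in which case $\delta(\mathcal X)\ge0$, and $-\infty$ otherwise. Hence its trace and its maximum circuit mean both equal $\delta(\mathcal X)$.

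The languages $\widehat{\mathcal X}$ obey the following rules:

- $\widehat{\mathcal X+\mathcal Y}$ is one of $\widehat{\mathcal X}$, $\widehat{\mathcal Y}$, $\widehat{\mathcal X}+\widehat{\mathcal Y}$;
- $\widehat{\mathcal X\mathcal Y}=\widehat{\mathcal X}\,\widehat{\mathcal Y}$;
- $\widehat{\mathcal X^*}$ is $\{\mathsf e\}$, $(\widehat{\mathcal X})^*$ or $\emptyset$, according as $\delta(\mathcal X)$ is negative, zero or positive.

They therefore form a homogeneous program with at most $\pi$ products and $\sigma$ stars. Assume, for a contradiction, that this program avoids a Dyck string $w$ with $4|w|<n$.

*Occurrences of $w$ cost height.* Let $\nu(s)$ be the largest number of non-overlapping occurrences of $w$ in $s$. We claim that, if $\mathcal X$ is available after $j$ steps of the run and $\delta(\mathcal X)$ is finite, then
$$\nu(s)\le2j\,\big(\delta(\mathcal X)-h(s)\big)\qquad\text{for all }s\in\mathcal X. \tag{5}$$
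Call $d=\delta(\mathcal X)-h(s)$ the deficit of $s$. If $d=0$, then $s\in\widehat{\mathcal X}$ and $\nu(s)=0$. This includes the case $j=0$. For $d\ge1$, we use induction on $j$.

- For a sum, the deficit of $s$ in its summand is at most $d$.
- For a product, the deficits of the two factors add up to $d$. At most one of the counted occurrences crosses their boundary, so $\nu(s)\le2(j-1)d+1\le2jd$.
- For a star $\mathcal X=\mathcal Y^*$, we have $\delta(\mathcal Y)\le0=\delta(\mathcal X)$. Write $s=z_0s_1z_1\cdots s_rz_r$, where the $s_i\in\mathcal Y$ have negative height and $z_i\in\widehat{\mathcal X}$. Then $r\le d$, and the deficits of the $s_i$ in $\mathcal Y$ add up to at most $d$. Hence $\nu(s)\le2(j-1)d+2r\le2jd$.

*An infeasible input.* Put
$$v=w\,\mathsf a^{|w|}w\,\mathsf b^{|w|},\qquad \varepsilon=\frac1{|v|(2g+1)} .$$
Since $|v|=4|w|<n$, we can choose distinct nodes $i_1,\dots,i_{|v|}$ other than node 1. Set $i_{|v|+1}=i_1$. Modify the first input as follows: if the $k$-th letter of $v$ is $\mathsf a$, set $P_{i_ki_{k+1}}=1+\varepsilon$, and otherwise set $I_{i_ki_{k+1}}=-1+\varepsilon$. As $v$ is balanced, the new circuit has weight $\varepsilon|v|>0$ for every $\lambda$. So the new input has no solution.

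From now on, $\mu$ refers to the new input. We show that the trace and maximum circuit mean of $\mu(\mathcal X)$ still equal $\delta=\delta(\mathcal X)$, for every language $\mathcal X$ of the run. Since $\mu(\mathcal X)_{11}=\delta$, it suffices to prove $\operatorname{mcm}(\mu(\mathcal X))\le\delta$. This is trivial for $\delta=\pm\infty$, so let $\delta$ be finite. Nothing has changed at the nodes outside the new circuit.

At a node $i$ of the circuit, $(\mu(\mathcal X)^r)_{ii}$ is the supremum of $\varepsilon|s_1\cdots s_r|$ over all $s_1,\dots,s_r\in\mathcal X$ whose concatenation is a power of the cyclic shift of $v$ that starts at $i$. We must bound each such value by $r\delta$. The heights of the $s_j$ add up to zero, so $\delta\ge0$ whenever such strings exist.

Let $\delta\ge1$. Every cyclic shift of $v$ contains one of the two copies of $w$ intact. Hence $|s_j|\le|v|(\nu(s_j)+1)$. The deficits of the $s_j$ add up to $r\delta$, so (5) gives
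$$\varepsilon|s_1\cdots s_r|\le\varepsilon|v|(2g\,r\delta+r)\le r\delta .$$

Let $\delta=0$. Then every $s_j$ is balanced and lies in $\widehat{\mathcal X}$, so it does not contain $w$. If $s_1\cdots s_r\ne\mathsf e$, then $(s_1\cdots s_r)^2$ contains $v$, and each copy of $w$ in $v$ contains a boundary between two of the $s_j$. The factor between these two boundaries is balanced. However, it has the form $w'\mathsf a^{|w|}w''$, with $w'$ a suffix and $w''$ a prefix of $w$, so its height is at least $|w|/2>0$. Therefore $s_1\cdots s_r=\mathsf e$, and the value is $0=r\delta$.

By induction on the steps, the algorithm receives the same numbers and performs the same operations on both inputs. It thus gives the same answer on both, a contradiction. ∎

*Proof of the lower bound in Theorem 1.* Consider an algorithm with at most $\pi$ products and $\sigma$ stars. Proposition 4 and Lemma 5 give $n\le2^{\pi+5}$. As $n\ge64$,
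$$\pi\ge\log n-5\ge\tfrac16\log n\ge1 .$$
This settles the case $\sigma\ge\log n$.

Otherwise, let $q=\lceil\pi^{1/3}\rceil\le2\pi^{1/3}$. Then $\sigma+1\le\pi+6\le q^3+6\le2^{3q^2}$. Proposition 4 and Theorem 2 give
$$n\le4(\sigma+1)2^{\sigma+31q^2}\le2^{\sigma+36q^2}.$$
Hence $\log n-\sigma\le144\,\pi^{2/3}$, that is, $\pi\ge(\log n-\sigma)^{3/2}/1728$. Averaging the two bounds on $\pi$ completes the proof. ∎

**Corollary 2.** *The least number of products in a program that has at most $\sigma$ stars and ends with an $n$-cover is $\Theta\big(\log n+(\log n-\sigma)_+^{3/2}\big)$ as $n\to\infty$, uniformly in $\sigma$.*

*Proof.* Corollary 1 gives the upper bound. By Proposition 3, such a program yields a dioid algorithm for $C=\mathcal E$ with two more products, so Theorem 1 gives the lower bound. ∎

## 7. Dyck strings

If the term $IS^2P$ is removed from (1), the recursion generates only Dyck strings. One may expect this one-sided task to be no harder than the two-sided one. Without stars, it is strictly harder, although the bound $O((\log n)^2)$ can still be improved.

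**Theorem 3.** *Consider the programs without stars whose last language contains only Dyck strings, and contains all Dyck strings of length at most $n$. The least number of products in such a program is $\Theta\big((\log n)^2/\log\log n\big)$.*

*Proof of the upper bound.* We use a reduction with base $B=\lfloor\log n\rfloor+1$ in place of base 2. Define
$$\mathcal Z_0=\{\mathsf e\},\qquad \mathcal Z_{t+1}=\mathcal Z_t+\mathcal Z_t\,\mathsf a\,\mathcal Z_t\,\mathsf b\,\mathcal Z_t .$$
These languages contain only Dyck strings. A nonempty Dyck string $s$ can be written as $s_1\mathsf as_2\mathsf bs_3$, with all $s_i$ Dyck and $|s_1|,|s_3|\le|s|/2$: take the excursion from height zero that covers the middle of $s$. The depth of $s_2$ is smaller than that of $s$. By induction on $d+j$, the language $\mathcal Z_{d+j}$ contains every Dyck string of depth at most $d$ and length less than $2^j$. In particular, $\mathcal Z=\mathcal Z_{3B}$ contains every Dyck string of depth at most $2B$ and length at most $n$.

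With $O(B)$ products in all, we obtain $\mathcal Z$ and
$$\mathcal V=(\mathcal Z\mathsf a)^{B-1},\qquad \mathcal U=\sum_{j=0}^{B-1}(\mathcal Z\mathsf b)^j(\mathcal Z\mathsf a)^{B+j},\qquad \mathcal D=(\mathcal Z\mathsf b)^B .$$
Call $z\mathsf b$ a *descent* if $z$ is a Dyck string. Let $\mathcal F$ be a set of descents that contains all descents of length at most $\min(m,n)$. We claim that
$$\mathcal F'=\mathcal Z\mathsf b+\mathcal V\,\mathcal F(\mathcal U,\mathcal D)$$
has the same property with $Bm$ in place of $m$.

Strings of $\mathcal V$ have height $B-1$ and no prefix of negative height. Strings of $\mathcal U$ and $\mathcal D$ have heights $B$ and $-B$, and their proper prefixes have height greater than $-B$. In a string of $\mathcal V\,\mathcal F(\mathcal U,\mathcal D)$, every substituted factor starts at height at least $B-1$, and the last one ends at height $-1$. So $\mathcal F'$ contains only descents.

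For the converse, we use two observations on strings of length at most $n$ whose prefix heights differ by at most $2B$.

- If such a string first reaches height $-j$ at its end, it lies in $(\mathcal Z\mathsf b)^j$. To see this, cut it at the first visits to $-1,\dots,-j$.
- If it has no prefix of negative height and first reaches height $j$ at its end, it lies in $(\mathcal Z\mathsf a)^j$. To see this, cut it after the last step from $i$ to $i+1$, for each $0\le i<j$.

Now let $s$ be a descent of length at most $\min(Bm,n)$. If $s$ never reaches height $B-1$, it lies in $\mathcal Z\mathsf b$. Otherwise, its shortest prefix of that height lies in $\mathcal V$. Cut the rest of $s$ whenever the height has changed by $\pm B$ since the previous cut. The last cut is at the end of $s$. A falling piece lies in $\mathcal D$. A rising piece lies in $\mathcal U$, as one sees by splitting it at the first visit to its minimum. The pattern of rises and falls is a descent of length at most $|s|/B$, so it belongs to $\mathcal F$. This proves the claim.

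The language $\mathcal F(\mathcal U,\mathcal D)$ is obtained by running the program for $\mathcal F$ on $\mathcal U$ and $\mathcal D$. Passing from $\mathcal F$ to $\mathcal F'$ therefore adds $O(B)$ products. Starting from $\mathcal F=\{\mathsf b\}$ and $m=1$, we obtain all descents of length at most $n$ after $\lceil\log n/\log B\rceil$ repetitions. The required language is then $(\mathsf e+\mathsf a\mathcal F)^{2^B}$, which takes $B+1$ more products. ∎

*Proof of the lower bound.* Let the *dip* of a string be minus the least height of a prefix. The dip of a concatenation is at most the sum of the dips. Let the dip of a finite language be the largest dip of its strings, or $0$ if it is empty.

Consider a program as in the statement, with $\pi$ products. We may assume that $n$ is large and that $1\le\pi\le(\log n)^2$. Put $r=\lfloor\frac12\log n\rfloor-3$. For an integer $1\le H\le\sqrt n$, define
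$$w_0=\mathsf{ab},\qquad w_{i+1}=\mathsf a^Hw_i\,\mathsf b^H\mathsf a^Hw_i\,\mathsf b^H .$$
The Dyck string $w_r$ has length at most $6H2^r\le n$ and depth at most $(r+1)H$. Fix a derivation tree of $w_r$ in the last language. Let $\mathcal X$ be an operand of a product that occurs in this tree. Replacing the corresponding factor of $w_r$ by any string of $\mathcal X$ gives another string of the last language, hence a Dyck string. So $\mathcal X$ has dip at most $(r+1)H$.

Replace by $\emptyset$ every product that has an operand of larger dip, and recompute the later steps. The pruned program still produces $w_r$, and its languages are subsets of the original ones. Mark each remaining product that has an operand whose original dip is at least $H/(2\pi)$. If $m$ products are marked, the steps split into $2m+1$ possibly empty blocks. Each block is either a single marked product or has no marked product.

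We show by induction that $w_i$ is avoided after $i$ blocks. This is clear for $i=0$. If block $i+1$ is a single product, apply Lemma 1. Otherwise, suppose that $w_{i+1}$ is not avoided after that block. By Lemma 2, a string $w'\mathsf b^H\mathsf a^Hw''$, with $w'$ a suffix of $w_i$, is a concatenation of at most $2\pi$ pieces, each of dip less than $H/(2\pi)$. This is impossible, because the string has dip at least $H$.

Since $w_0,\dots,w_r$ are factors of $w_r$, we conclude that $2m+1>r$. Hence at least $r/2$ of the $2\pi$ operands of the original products have dip in
$$\big[\,H/(2\pi),\ (r+1)H\,\big].$$
Let $K=4\pi(r+1)$, and let $H$ range over the powers $1,K,K^2,\dots$ that do not exceed $\sqrt n$. The corresponding intervals are disjoint, and there are at least $\log n/(2\log K)$ of them. Therefore
$$2\pi\ge\frac r2\cdot\frac{\log n}{2\log K}.$$
As $\log K=O(\log\log n)$, the bound follows. ∎

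## 8. Conclusions

We have determined, up to constant factors, how many matrix products a dioid algorithm needs for the PIC-NCP, for every budget of Kleene stars. With $\lfloor\log n\rfloor$ stars, logarithmic reduction uses the optimal order of products. With at most $(1-\eta)\log n$ stars, for any fixed $0<\eta\le1$, the optimal order is $(\log n)^{3/2}$, and it is attained with no star at all. The exponent $3/2$ depends on the freedom to generate balanced strings that go below height zero. Without this freedom, the star-free cost is of order $(\log n)^2/\log\log n$.

Two questions remain open. The first is the trade-off between stars and products for Dyck strings. The second is whether the lower bound of Theorem 1 survives when matrices may be multiplied by scalars computed during the run, provided that sums and circuit means are counted as well. Such a model would include methods that test trial values of $\lambda$, to which the proof of Proposition 4 does not apply.
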